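# Three rates of convergence for polynomial optimization strengthened with Fritz John conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g_1,\dots,g_m$ be real polynomials that define a non-empty set $S=\{x\in\mathbb R^n: g_j(x)\ge0,\ j=1,\dots,m\}$. Assume the Archimedean condition and the absence of critical points. Mai proved that the semidefinite relaxations strengthened with the Fritz John conditions then reach the minimum of every polynomial over $S$ at a finite order. We ask how uniform this is in the objective. Allow products of at most $t$ constraints, and let $E_k$ be the largest error at order $k$ among normalized objectives of a fixed, sufficiently large degree. We prove that exactly three behaviours occur. If all faces of $S$ of codimension $2t$ are algebraic sets, then $E_k=0$ for large $k$. If $2t+1$ constraints vanish together on $S$, then $E_k=\exp(-\Theta(k))$. In all other cases, $E_k=\exp(-\Theta(k^2))$. Consequently, on the hypercube and on the simplex, the order of exactness is bounded in terms of the degree if and only if $t\ge n/2$.

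## 1 Introduction

Lasserre's hierarchy [11] bounds the minimum of a polynomial from below by semidefinite programs. It need not reach the minimum at any finite order. Nie, Demmel and Sturmfels [16] and Demmel, Nie and Powers [5] obtained finite convergence by adding first-order optimality conditions as equations. Mai [13] did so with the Fritz John conditions, in two versions. The first uses all $2^m$ products of the constraints. The second, which is much cheaper, uses only the constraints themselves.

For the first version, Mai [14] bounded the order of exactness independently of the coefficients of the objective. For the second, that paper gives only implicit bounds. This raises the following question. *Which products of the constraints are needed for one order to be exact for all objectives of a given degree, and what is lost without them?* We answer it for products of at most $t$ constraints, for every $t$.

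Let $\mathbb R[x]_d$ be the space of polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$. Let $\|f\|$ be the largest absolute value of a coefficient of $f$. For $g=(g_1,\dots,g_m)$, consider
$$f^\star:=\min_{x\in S}f(x),\qquad S:=\{x\in\mathbb R^n: g_j(x)\ge0,\ j\in[m]\},$$
where $[m]=\{1,\dots,m\}$.

The quadratic module $Q(g)[x]$ consists of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ with each $\sigma_j$ a sum of squares. Requiring every term to have degree at most $2k$ defines $Q_k(g)[x]$. The truncated ideal $I_k(h)$ of a tuple $h$ is defined likewise, and $V(h)$ is the real zero set of $h$. Fix an integer $t\ge1$, called the product width in proof complexity [1], and put
$$g_A:=\prod_{j\in A}g_j,\qquad \Pi_tg:=(g_A)_{1\le|A|\le t},\qquad M_k:=Q_k(\Pi_tg)[x].$$

With new variables $\bar\lambda=(\lambda_0,\dots,\lambda_m)$, the Fritz John equations and the strengthened relaxations are
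$$h_{\rm FJ}:=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big),$$
$$\rho_k(f):=\sup\{\xi\in\mathbb R: f-\xi\in Q_k(\Pi_tg)[x,\bar\lambda]+I_k(h_{\rm FJ})[x,\bar\lambda]\}.$$
The two hierarchies of [13] are the cases $t=m$ and $t=1$. We study the worst-case error
$$E_k(d):=\sup\{f^\star-\rho_k(f): f\in\mathbb R[x]_d,\ \|f\|\le1\}.$$

The critical set $C(g)$ of [13] consists of the points of $\mathbb R^n$ at which the gradients of the vanishing $g_j$ are linearly dependent. We assume throughout:

**(A)** $S\neq\emptyset$, $C(g)=\emptyset$, and $R-\sum_ix_i^2\in Q(g)[x]$ for some $R>0$.

The condition $C(g)=\emptyset$ is generic, and (A) holds for the ball, the hypercube and the simplex [13].

For $J\subset[m]$, let $S_J:=\{x\in S:g_j(x)=0,\ j\in J\}$ be the corresponding face. It is *algebraic* if it is the real zero set of a polynomial. We say that $(g,t)$ has

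- **type I** if $S_J$ is algebraic (possibly empty) whenever $|J|=2t$;
- **type III** if $S_J\ne\emptyset$ for some $J$ with $|J|=2t+1$;
- **type II** otherwise.

Types I and III exclude each other by Lemma 2 below. For $0<\varepsilon\le1/2$, set
$$K(\varepsilon):=1,\qquad \sqrt{\log(1/\varepsilon)},\qquad \log(1/\varepsilon)$$
in types I, II and III respectively. The letter $c$ denotes constants $\ge1$ that depend only on $g,t,d$ and may change from line to line. We do not make them explicit.

The first main result bounds the degree needed to certify that a level set misses $S$.

**Theorem 1.** *Assume (A). Let $0<\varepsilon\le1/2$, and let $p\in\mathbb R[x]_d$ satisfy $\|p\|\le1$ and $p\ge\varepsilon$ on $S$. Then $-1\in M_k+p\,\mathbb R[x]$ for some $k\le cK(\varepsilon)$.*

The second shows that this is sharp for every $g$ and $t$.

**Theorem 2.** *Assume (A), and let $(g,t)$ have type II or III. There is a polynomial $p$ with $\min_Sp=0$, which is a sum of two products of at most $2t$ constraints, such that for $k\ge1$ and $0<\varepsilon\le1/c$,*
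$$-1\in M_k+(p+\varepsilon)\mathbb R[x]\quad\Longrightarrow\quad k\ge K(\varepsilon)/c .$$

Section 4 derives the following table for $d\ge4t\max_j\deg g_j$. The last column is the worst order of exactness for integer objectives with $\|f\|\le H$, when $g$ has rational coefficients.

| type | $E_k(d)$ for large $k$ | order of exactness |
|---|---|---|
| I | $0$ | $O(1)$ |
| II | $\exp(-\Theta(k^2))$ | $\Theta(\sqrt{\log H})$ |
| III | $\exp(-\Theta(k))$ | $\Theta(\log H)$ |

The proof of Theorem 1 uses Prestel's semiorderings [17] and the observation of Jacobi and Prestel [10] that more than half of the products can replace all of them. In type I we add a descent through valuation rings, modelled on the Bröcker–Prestel local-global principle [4, 17]. In types II and III we add Zolotarev's rational approximation of the square root, built by composition (see [15]). The proof of Theorem 2 selects a dominant Taylor coefficient, in the spirit of Wiman–Valiron theory. The growth estimates it needs come from the length–area method [6] and Bézout's theorem, as in the work of Roytwarf and Yomdin [18].

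Without optimality conditions, Taveira Blomenhofer et al. [19] announced the sharp worst-case rate $k^{-4}$ for constraints with independent active gradients, improving on Baldi and Slot [2]. That rate is the same with and without products. Hua and Qu [8] bound the order of exactness for finite varieties, and Huang [9] bounds it under quantitative second-order conditions. Henrion, Le Franc and Magron [7] exhibit unbounded orders by letting the constraints degenerate. Here the constraints are fixed and regular, and nothing is assumed about the objective. To our knowledge, neither the criterion by algebraic faces nor the rate $\exp(-\Theta(k^2))$ has appeared before.

Section 2 proves Theorems 1 and 2. Section 3 gives examples of all three types. Section 4 applies the theorems to optimization, and Section 5 treats other optimality conditions.

## 2 Proof of the main results

### 2.1 Preliminaries

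We use the Positivstellensatz with a uniform degree bound.

**Lemma 1** ([12]). *Suppose that the polynomial system $q\ne0$, $a_1\ge0,\dots,a_l\ge0$, $h=0$ has no real solution. Then $-q^{2\nu}\in Q_k(\Pi_la)+I_k(h)$ for some $\nu\in\mathbb N$, where $k$ depends only on the numbers of variables and polynomials and on their degrees.*

**Lemma 2.** *Let $S_J$ be non-empty and algebraic. Then $g_j>0$ on $S_J$ for $j\notin J$. Moreover, $S_J$ is the zero set of a polynomial $q$ with $|q(x)|\to\infty$ as $x\to\infty$. For each $u\in S_J$ there is $a\in\mathbb R[x]$ with $a(u)\ne0$ and $aq\in\sum_{j\in J}g_j\mathbb R[x]$.*

*Proof.* Write $S_J=V(q)$. Since $S_J$ is compact, $1/q$ has at most polynomial growth at infinity [3, §2.6]. After multiplication by a power of $1+\sum x_i^2$, we therefore have $|q|\to\infty$.

Let $u\in S_J$. The constraints vanishing at $u$ form part of a system of analytic coordinates. Near $u$, the set $S_J$ is thus an orthant in the manifold $\{g_j=0,\ j\in J\}$. By analyticity, $q$ vanishes on this manifold near $u$. The manifold is therefore locally contained in $S$, so no other constraint vanishes at $u$. Also, $q$ lies in the ideal generated by $(g_j)_{j\in J}$ in the power series ring at $u$. By faithful flatness, the same holds in the local ring at $u$. ∎

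A *semiordering* of a field $F$ is a subset $T$ with
$$1\in T,\quad T+T\subset T,\quad F^2T\subset T,\quad T\cup-T=F,\quad T\cap-T=\{0\}.$$
Write $a\le b$ if $b-a\in T$, and let $|a|$ be whichever of $\pm a$ lies in $T$. Inequalities can be added and multiplied by squares, but $T$ need not be closed under products. The next lemma collects what we need; parts 1, 2 and 4 are classical [10, 17].

**Lemma 3.** *Let $T$ be a semiordering of a field $F\supset\mathbb R$.*

1. *Let $s,s'$ be non-zero squares. If $|a|\le s$ and $|b|\le s'$, then $|ab|\le ss'$. The same holds with $\ge$ throughout.*
2. *The set $\mathcal O=\{a:|a|\le N\text{ for some }N\in\mathbb N\}$ is a valuation ring. Its maximal ideal $\mathfrak m$ consists of the infinitesimals, that is, the $a$ with $|a|\le\delta$ for all real $\delta>0$. Moreover, $\mathcal O=\mathbb R+\mathfrak m$.*
3. *For $a\ne0$, the set $|a|T$ is a semiordering. If $qa$ and $q/a$ are infinitesimal for $T$, then $q$ is infinitesimal for $|a|T$.*
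4. *Let $a_1,\dots,a_r\ne0$. If $\prod_{i\in A}a_i\in T$ for more than half of the sets $A\subset[r]$, then $F$ has an ordering in which all $a_i$ are positive.*

*Proof.* (1) The identities
$$2s(s^2-a^2)=(s+a)^2(s-a)+(s-a)^2(s+a),\qquad 2s(s\pm a)=(s\pm a)^2+(s^2-a^2)$$
show that $|a|\le s$ if and only if $a^2\le s^2$. As the order is total, the same holds for $\ge$. Inequalities between squares can be multiplied.

(2) By (1), $\mathcal O$ is a ring. For $a\ne0$ and real $N>0$, we have $a^2\le N^2$ if and only if $a^{-2}\ge N^{-2}$. So $a$ or $1/a$ lies in $\mathcal O$, and the non-units are the infinitesimals. If $a\in\mathcal O$, then $a-\sup\{r\in\mathbb R:r\le a\}\in\mathfrak m$.

(3) The axioms are immediate. Replacing $a$ by $\pm a^{\pm1}$ changes neither $|a|T$ nor the hypothesis, so let $0<a\le1$. Then $a-a^2=a^2(1-a)+(1-a)^2a\in T$. For real $\delta>0$ we get
$$a(\delta\pm q)=\delta(a-a^2)+a^2(\delta\pm q/a)\in T,$$
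which means $\delta\pm q\in aT$.

(4) Otherwise $-1$ lies in the preordering generated by the $a_i$. Then the Pfister form $2^N\times\langle1,a_1\rangle\otimes\dots\otimes\langle1,a_r\rangle$ is isotropic for large $N$, hence hyperbolic. So every subform of more than half its dimension is isotropic. This makes a non-empty sum of non-zero elements of $T$ vanish, which is impossible. ∎

**Lemma 4.** *Let $0<\kappa<1$ and let $D$ be a power of two. There is a real rational function $\phi$ of degree at most $D$, without poles on $[\kappa,1]$, such that*
$$\max\{\kappa^{1/D},\,1-(1-\kappa)^D\}\le\tau\phi(\tau)^2\le1\qquad(\kappa\le\tau\le1).$$

*Proof.* The map $\tau\mapsto4\sqrt\kappa\,\tau/(\tau+\sqrt\kappa)^2$ has degree two and multiplies $\tau$ by a square. It sends $[\kappa,1]$ into $[\kappa',1]$, where $\kappa'=4\sqrt\kappa/(1+\sqrt\kappa)^2$. We have $\kappa'\ge\sqrt\kappa$ and $0<1-\kappa'\le(1-\kappa)^2$. Repeat this $\log_2D$ times, updating $\kappa$ each time. ∎

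Let $G:\mathbb C^n\to\mathbb C^n$ be a polynomial map with Jacobian determinant $\Delta$. A *straight disc* is a holomorphic map $\gamma$ from a neighbourhood of $\{|\zeta|\le2\}$ to $\{\Delta\ne0\}$ such that $G\circ\gamma$ is affine and non-constant.

**Lemma 5.** *Let $\gamma$ be a straight disc and let $\deg q\le k$. Suppose that every circle $|\zeta|=\varrho$ with $1\le\varrho\le2$ contains a point where $|q\circ\gamma|\le\mu$. Then $|q(\gamma(0))|\le c_G^k\mu$, where $c_G$ depends only on $G$.*

*Proof.* Put $h=q\circ\gamma$. We may assume $0<\mu<|h(0)|$, so that $h$ is non-constant. The map $\gamma$ parametrizes injectively an open part of the preimage of a line under $G$. By Bézout's theorem, $h$ takes each value at most $P=k(\deg G)^{n-1}$ times.

Let $L=\log(|h(0)|/\mu)$, and let $\omega$ be $\log(|h|/\mu)$ truncated to $[0,L]$. A change of variables gives
$$\int_{|\zeta|\le2}|\nabla\omega|^2=\int_{\mu<|h|<|h(0)|}|h'/h|^2\le2\pi PL.$$
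On each of the given circles, $\omega$ takes the value $0$. It also takes the value $L$, by the maximum principle. By Cauchy–Schwarz, the integral of $|\nabla\omega|^2$ over that circle is at least $L^2/(2\pi\varrho)$. Integrating over $\varrho$ yields $L\le4\pi^2P/\log2$. ∎

### 2.2 Proof of the representations

#### Proof of Theorem 1

Choose $g_0=R-\sum x_i^2\in Q(g)[x]$ positive on $S$. Positive rescaling does not change $M_k$, so assume $g_j\le1/4$ on $S$ for $0\le j\le m$.

In type I put $\eta=0$. In the other types put $\eta=\varepsilon^c$ with $c$ large. The polynomials $p$ in the theorem are uniformly Lipschitz on bounded sets. So, by the Łojasiewicz inequality, the system
$$p=0,\qquad g_j+\eta\ge0\quad(0\le j\le m)\tag{1}$$
has no real solution.

**Passage to a semiordered field.** Consider families of polynomials indexed by all pairs $(p,\varepsilon)$ as in the theorem. Let $\mathcal R$ be the ring of families whose degrees are $O(K(\varepsilon))$. Let $\mathcal M\subset\mathcal R$ consist of the families whose members lie in $M_k+p\,\mathbb R[x]$ with $k=O(K(\varepsilon))$. The implied constants may depend on the family. Then $\mathcal M$ is a quadratic module, and the theorem says that $-1\in\mathcal M$.

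Suppose that $-1\notin\mathcal M$. A maximal quadratic module that contains $\mathcal M$ but not $-1$ has prime support, and it induces a semiordering $T$ on the residue field $F$ [17, §5.1]. We use the same letters for families and their images in $F$, and we treat polynomials as constant families. Thus $\mathbb R\subset F$, $p=0$ in $F$, and $g_A\in T$ for $A\subset[m]$ with $|A|\le t$. Every family of positive numbers is a non-zero square in $F$.

The certificates that Lemma 1 gives for (1) have bounded degree and boundedly many squares. They form an identity in $\mathcal R$. Hence
$$\text{no ordering of }F\text{ makes all of }g_0+\eta,\dots,g_m+\eta\text{ non-negative.}\tag{2}$$
We contradict (2) in each type. By Tarski's principle, implications between real polynomial inequalities remain valid in every ordering of $F$.

A semiordering that contains $g_1,\dots,g_m$ contains $g_0$, so its valuation ring contains the $x_i$. It therefore has a *centre* $u\in S$, such that $q-q(u)$ is infinitesimal for all $q\in\mathbb R[x]$. In particular, $\eta\le g_j+\eta\le1$ for $T$.

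Now let $a\in\mathcal R$ have bounded degree. Let $\kappa$ be a family in $(0,1)$ with $\kappa\le a\le1$ in $F$, and let $D=O(K(\varepsilon))$ be a family of powers of two. Then there is $w\in F$, equal to $a$ times a non-zero square, with
$$\max\{\kappa^{1/D},\,1-(1-\kappa)^D\}\le w\le1.\tag{3}$$
Indeed, clear the denominator in the two inequalities of Lemma 4, and add a positive lower bound for the squared denominator. By the Markov–Lukács theorem, these three inequalities have certificates in $Q(\tau-\kappa,1-\tau)$ with boundedly many squares of degree $O(D)$. Substitute $\tau=a$ and take $w=a\phi(a)^2$.

**Type III.** Fix a real $\delta>0$ with $(1+\delta)^{m+1}\le2$. Choose $D=O(\log(1/\varepsilon))$ with $\eta^{1/D}\ge1-\delta$. Applying (3) to $g_j+\eta$ gives $w_j$ with $|w_j-1|\le\delta$, for $0\le j\le m$. By Lemma 3(1), every product of distinct $w_j$ differs from $1$ by at most $(1+\delta)^{m+1}-1\le1$. So all these products lie in $T$, and Lemma 3(4) contradicts (2).

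**Type II.** Let $u$ be the centre of $T$ and let $J=\{j:g_j(u)=0\}$, so that $|J|\le2t$. Put $b=1-\varrho^{-2}\sum(x_i-u_i)^2$, with $\varrho>0$ so small that $b\ge0$ implies $g_j>0$ for all $j\notin J$. Then $1/2\le b\le1$ in $F$.

Let $D$ be the least power of two with $D^2\ge t\log_2(1/\eta)$. Then $D=O(K(\varepsilon))$ and $2^{-D}\le\eta^{t/D}$. Applying (3) to $g_j+\eta$ and to $b$ gives $w_j$ and $w$ with
$$\eta^{1/D}\le w_j\le1,\qquad |w-1|\le2^{-D}.$$

Let $A\subset J$ with $|A|\le t$, and put $w_A=\prod_{j\in A}w_j$. Expanding $\prod_{j\in A}(g_j+\eta)$ shows that $w_A\in T$. By Lemma 3(1),
$$w_Aw=w_A+w_A(w-1)\ge\eta^{t/D}-2^{-D}\ge0.$$
More than half of the subsets of $J$ have at most $t$ elements. Lemma 3(4) therefore gives an ordering with $b>0$ and $g_j+\eta>0$ for $j\in J$. This contradicts (2).

**Type I.** No approximation is available here, and multiplying $T$ by a constraint can move its centre. We track all the resulting semiorderings together.

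*Step 1: a score.* Let $Z=\{j\in[m]:g_j=0\text{ in }F\}$. For $A\subset[m]\setminus Z$, let $T_A=|g_A|T$, with valuation ring $\mathcal O_A$ and maximal ideal $\mathfrak m_A$. If $|A|\le t-1$, then $T_A$ contains every $g_j$, so it has a centre $u_A\in S$.

For a valuation ring $B$ of $F$ with maximal ideal $\mathfrak n_B$, put
$$\Omega(B)=\{A:\mathcal O_A\subset B\}=\{A:\mathfrak n_B\subset\mathfrak m_A\},\qquad J(B)=\{j\in[m]:g_j\in\mathfrak n_B\}.$$
Let $\chi(i)=1$ for $i\le t$ and $\chi(i)=-1$ for $i>t$. For a collection $\Omega$ of subsets of $[m]\setminus Z$ and a set $J$ with $|J|\le2t$, define
$$\operatorname{sc}(\Omega,J)=\sum_{A\in\Omega,\ A\subset J}\ \sum_i\binom{2t-|J|}{i}\chi(|A|+i).$$
This score has three properties.

- (a) If $|J|<2t$, $j\notin J$, and $\Omega$ is stable under $A\mapsto A\triangle\{j\}$, then adding $j$ to $J$ does not change the score. This is Pascal's rule.
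- (b) If the score is positive, then $\sum_{A\in\Omega,\,A\subset J}\chi(|A|)>0$, because $\chi$ is non-increasing.
- (c) If the score is positive and $|J|<2t$, then $\Omega$ contains some $A$ with $|A|\le t-1$. Indeed, the inner sum is non-positive when $|A|\ge t$.

Suppose that $\Omega(B)$ contains some $A$ with $|A|\le t-1$. Then $B$ contains the image of $\mathbb R[x]$, and $u_A\in S_{J(B)}$. Hence $|J(B)|\le2t$. We call such a ring $B$ *good* if $\operatorname{sc}(\Omega(B),J(B))>0$.

The ring $F$ is good. Indeed, $J(F)=Z$, only $A=\emptyset$ contributes, and its contribution is positive. Choose a good $B$ for which $J=J(B)$ is maximal.

*Step 2: if $|J|<2t$, we may assume that $B=\mathcal O_A$ with $|A|\le t-1$.* Put
$$\theta=1+\sum_{j\in[m]\setminus J}(g_j^2+g_j^{-2})\in B.$$
The overrings of a valuation ring form a chain. For $A\in\Omega(B)$, let $B_A$ be the largest overring of $\mathcal O_A$ that omits $\theta$. If $\theta\in\mathcal O_A$, let $B_A=\mathcal O_A$ instead. In both cases $B_A\subset B$.

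If $A'\in\Omega(B_A)$, then $B_{A'}=B_A$. This is clear when $\theta\notin B_A$. Otherwise it follows from $\mathcal O_A=\mathbb R+\mathfrak m_A\subset\mathcal O_{A'}\subset\mathcal O_A$. So the sets $\Omega(B_A)$ partition $\Omega(B)$.

Each part is stable under $A\mapsto A\triangle\{j\}$ for $j\notin J$. To see this, let $0\ne q\in\mathfrak n_{B_A}$. The ring $\mathcal O_A[1/q]$ is not contained in $B_A$, so it contains $\theta$. Thus $q^N\theta\in\mathcal O_A$ for some $N$. Since $\theta\pm g_j$ and $\theta\pm g_j^{-1}$ are sums of squares, $g_j^{\pm1}/\theta\in\mathcal O_A$. Hence $q^{N+1}g_j^{\pm1}\in\mathfrak m_A$. By Lemma 3(3), $q^{N+1}$ lies in $\mathfrak m_{A\triangle\{j\}}$, and so does $q$. This proves $A\triangle\{j\}\in\Omega(B_A)$.

Some part has positive score with respect to $J$. By (c), it is $\Omega(B_A)$ for some $A$ with $|A|\le t-1$. We have $J\subset J(B_A)$, and (a) shows that $B_A$ is good. By maximality, $J(B_A)=J$. Then $\theta\in B_A$, so $B_A=\mathcal O_A$. Replace $B$ by $B_A$.

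*Step 3: an ordering.* We first choose a sum of squares $\sigma\in\mathbb R[x]$.

- If $|J|<2t$, then $J$ is the set of constraints vanishing at the point $u_A$ of Step 2. Put $\sigma=\sum_i(x_i-u_{A,i})^2$.
- If $|J|=2t$, take $A\in\Omega(B)$ with $|A|\le t-1$. Put $\sigma=q^2$, with $q$ from Lemma 2. For $u=u_A$, the polynomial $a$ of that lemma is a unit of $\mathcal O_A\subset B$, so $q\in\mathfrak n_B$.

In both cases $\sigma\in\mathfrak n_B$. Moreover, for small real $\delta>0$, the inequality $\sigma\le\delta$ implies $g_j>0$ for all $j\notin J$.

For each $A\subset J\setminus Z$ outside $\Omega(B)$, choose $q_A\in\mathfrak n_B\setminus\mathfrak m_A$. Decrease $\delta$ until $q_A^2-\delta\in T_A$ for all these $A$. Put
$$b=\delta-\sigma-\sum_Aq_A^2 .$$
This is a unit of $B$. For $A\subset J\setminus Z$, we have $b\in T_A$ if $A\in\Omega(B)$, and $-b\in T_A$ otherwise. So $g_A$ and $g_Ab$ have the same sign for $T$ in the first case, and opposite signs in the second.

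The signs of all the products $g_A$ and $g_Ab$ therefore add up to
$$2\sum_{A\in\Omega(B),\,A\subset J}\operatorname{sign}_T(g_A)\ \ge\ 2\sum_{A\in\Omega(B),\,A\subset J}\chi(|A|),$$
which is positive by (b). Lemma 3(4) gives an ordering with $b>0$ and $g_j\ge0$ for $j\in J$. In this ordering $\sigma<\delta$, so the remaining $g_j$ are positive. This contradicts (2). ∎

### 2.3 Proof of the sharpness of the bounds

#### Proof of Theorem 2

*Step 1: the polynomial $p$.* In type III, local coordinates give a point $u_0\in S$ at which exactly $2t+1$ constraints vanish, say $g_1,\dots,g_{2t+1}$. Put $s=2t$, $a=1$ and $u_1=u_0$.

In type II, say that $S_J$ is not algebraic for $J=[2t]$. Consider the irreducible components of the complex variety $\{g_j=0,\ j\in J\}$ that meet $S_J$. Their real points form an algebraic set, which must be larger than $S_J$. So one component $Y$ contains both a point $u_0\in S_J$ and a real point $u_1\notin S$. Say $g_{2t+1}(u_1)<0$. Put $s=2t-1$ and $a=g_{2t+1}$.

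In both types, exactly $g_1,\dots,g_{s+1}$ vanish at $u_0$. Define
$$p=g_{s+1}+a\,g_1\cdots g_s .$$
Then $p\ge0$ on $S$ and $p(u_0)=0$.

*Step 2: coordinates.* Since $C(g)=\emptyset$, there are real linear forms $\ell=(\ell_1,\dots,\ell_{n-s-1})$ such that
$$G=(g_1,\dots,g_s,p,\ell)$$
has Jacobian determinant $\Delta\ne0$ at $u_0$ and $u_1$.

In type III, put $X=U_0=U_1=\{u_0\}$. In type II, the set $Y\setminus\{\Delta=0\}$ is a connected complex manifold with local coordinates $\ell$. Let $X$ be a connected, relatively compact open subset containing $u_0$ and $u_1$. Let $U_i$ be a small compact neighbourhood of $u_i$ in $X\cap\mathbb R^n$. In both types, put $U=U_0\cup U_1$.

Fix a small $r>0$ and let $0<\varepsilon\le r$. For $z\in X$ and $y\in\mathbb C^s$ with $\|y\|_\infty<3$, let $x(z,y)$ be the point near $z$ with
$$G(x(z,y))=(ry,-\varepsilon,\ell(z)).$$
This map is holomorphic, and it is real for real arguments. Its values lie in a compact subset of $\{\Delta\ne0\}$ that does not depend on $\varepsilon$.

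For $|A|\le t$, put $A'=A\cap[s]$ and $A''=A\setminus[s+1]$. Let $1_{A'}\in\mathbb N^s$ be the indicator vector of $A'$, and let $\mathbf1=(1,\dots,1)$. At $x(z,y)$ we have $g_{s+1}=-r^sa\,y^{\mathbf1}-\varepsilon$. Hence
$$g_A=\varphi_A\,y^{\kappa_A}-\varepsilon\psi_A\,y^{\kappa_A-\mathbf1},$$
where

- if $s+1\notin A$, then $\kappa_A=1_{A'}$, $\varphi_A=r^{|A'|}g_{A''}$ and $\psi_A=0$;
- if $s+1\in A$, then $\kappa_A=\mathbf1+1_{A'}$, $\psi_A=r^{|A'|}g_{A''}$ and $\varphi_A=-r^sa\,\psi_A$.

By Cauchy's estimates, the Taylor coefficients in $y$ of $\varphi_A$ and $\psi_A$ are bounded by $c$. If $U_0,U_1$ and $r$ are small enough, the following holds.

**(S)** *For each class in $\mathbb N^s$ modulo $2$ there is $i\in\{0,1\}$ such that the values $\varphi_A(z,0)$, with $z\in U_i$ and $\kappa_A$ in that class, all have the same sign and absolute value at least $1/c$.*

Indeed, $\kappa_A$ has at most $t$ odd entries if $s+1\notin A$, and at least $s-t+1$ otherwise. On $U_0$, the function $\varphi_A(\cdot,0)$ is positive for sets of the first kind and negative for sets of the second kind. Both kinds occur in one class only in type II, when the class has exactly $t$ odd entries. In that case $A''=\emptyset$, and all these $\varphi_A(\cdot,0)$ are positive on $U_1$ because $a(u_1)<0$.

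Now suppose that $-1\in M_k+(p+\varepsilon)\mathbb R[x]$. Evaluating the certificate at $x(z,y)$ gives
$$\sum_A\varphi_A\,y^{\kappa_A}\,\Phi_A\cdot\Phi_A=\varepsilon\sum_A\psi_A\,y^{\kappa_A-\mathbf1}\,\Phi_A\cdot\Phi_A.\tag{4}$$
Here $\Phi_A$ is a vector with at most $c^k$ entries, each of the form $q(x(z,y))$ with $q\in\mathbb R[x]_k$. One entry of $\Phi_\emptyset$ is $1$.

Expand $\Phi_A=\sum_\nu\Phi_{A,\nu}(z)y^\nu$. For $\alpha\in\mathbb N^s$, write $|\alpha|=\sum_i\alpha_i$ and put
$$b_\alpha=\max\{\|\Phi_{A,\nu}(z)\|_2^2:\ z\in U,\ \kappa_A+2\nu=\alpha\},$$
with $\max\emptyset=0$. These numbers are bounded and not all zero.

*Step 3: a coefficient of order $O(k)$ is large.* Let $h$ be an entry of $\Phi_A(z,\cdot)$, with Taylor coefficients $h_\nu$. Apply Lemma 5 twice to straight discs of the form $\zeta\mapsto x(z,(1-\zeta/2)y)$. Together with Cauchy's estimates, this gives
$$|h_\nu|\le\max_{\|y\|_\infty\le1}|h|\le c^k\max_{\|y\|_\infty\le1/4}|h|\le c^k\sum_{\nu'}4^{-|\nu'|}|h_{\nu'}|.$$
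By Minkowski's inequality, $\|\Phi_{A,\nu}(z)\|_2\le c^k\max_{\nu'}2^{-|\nu'|}\|\Phi_{A,\nu'}(z)\|_2$. So there is an integer $1\le N\le ck$ with
$$\sup_\alpha b_\alpha\le2^N\max_\alpha2^{-|\alpha|}b_\alpha .$$
If $\alpha^0$ attains the last maximum, then
$$|\alpha^0|\le N,\qquad 0<\sup_\alpha b_\alpha\le2^Nb_{\alpha^0}.\tag{5}$$

*Step 4: comparison of $U_0$ and $U_1$.* We claim that for $\|\nu\|_\infty\le N$ and $i=0,1$,
$$\max_U\|\Phi_{A,\nu}\|_2^2\le\Gamma\max_{U_i}\|\Phi_{A,\nu}\|_2^2,\tag{6}$$
with $\Gamma=1$ in type III and $\Gamma=c^k$ in type II. This factor is the source of the difference between the two rates. Only type II needs proof.

For a polynomial $q$, put $\hat q(z)=q(x(z,0))$. Call an open subset of $X$ *controlled* if on it $|\hat q|\le c^{\deg q}\max_{U_i}|\hat q|$, with $c$ independent of $q$ and $\varepsilon$. In the coordinates $\ell$, the map $x(\cdot,0)$ sends discs in complex lines to straight discs. Lemma 5 thus has two consequences.

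- A neighbourhood of $u_i$ is controlled. At the point $\xi+\sqrt{-1}\,\xi'$ with $\xi,\xi'$ real, use the line $\zeta\mapsto\xi+(\zeta+\sqrt{-1})\xi'$.
- If a ball is controlled and the concentric ball of five times the radius lies in a chart, then the ball of twice the radius is controlled. Use the radial discs of Step 3.

Since $X$ is connected, chains of balls show that every point has a controlled neighbourhood. By compactness,
$$\max_U|\hat q|\le c^{\deg q}\max_{U_i}|\hat q|.$$

On functions of $x$, each $\partial/\partial y_j$ acts as $\Delta^{-1}$ times a fixed polynomial vector field. So each entry of $\Phi_{A,\nu}$ has the form $\hat q/\hat\Delta^{2|\nu|}$ with $\deg q\le k+c|\nu|\le ck$. Since $1/c\le|\hat\Delta|\le c$ and there are at most $c^k$ entries, (6) follows.

*Step 5: a dominant coefficient.* Let $\Lambda\ge2$ and
$$W(\alpha)=\sum_i\max\{10N-\alpha_i,0\}^2.$$
We have $W(\alpha^0)\ge W(0)-20N^2$. If some $\alpha_i>2N$, then $W(\alpha)\le W(0)-36N^2$. By (5), the quantity $b_\alpha\Lambda^{W(\alpha)}$ therefore attains its maximum at some $\alpha$ with $\|\alpha\|_\infty\le2N$ and $b_\alpha>0$. Fix this $\alpha$.

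Let $\mu\pm\delta\in\mathbb N^s$ with $\mu\le\alpha+\mathbf1$. Both points lie in $[0,10N]^s$, where $W$ is quadratic. The maximality of $\alpha$ gives
$$\sqrt{b_{\mu+\delta}\,b_{\mu-\delta}}\le b_\alpha\,\Lambda^{W(\alpha)-W(\mu)-\|\delta\|_2^2}.\tag{7}$$

Compare the coefficients of $y^\alpha$ in (4) at a point $z\in U$. Each term is a Taylor coefficient of $\varphi_A$ or $\psi_A$, of some order $l\in\mathbb N^s$, times $\Phi_{A,\nu}\cdot\Phi_{A,\nu'}$. On each side it is determined by $A$, $l$ and $\delta=\nu-\nu'$. Its absolute value is at most $c\sqrt{b_{\mu+\delta}b_{\mu-\delta}}$, where $\mu=\kappa_A+\nu+\nu'$. We split the terms into three groups.

- The terms on the left with $l=\delta=0$ have $\kappa_A+2\nu=\alpha$. By (S) and (6), we can choose $z$ so that their sum has absolute value at least $b_\alpha/(c\Gamma)$.
- For the other terms on the left, $\mu=\alpha-l$ and $W(\mu)\ge W(\alpha)+|l|$. By (7), they contribute at most $c\,b_\alpha\sum_{(l,\delta)\ne0}\Lambda^{-|l|-\|\delta\|_2^2}\le c\,b_\alpha/\Lambda$.
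- On the right, $\mu=\alpha+\mathbf1-l$ and $W(\mu)\ge W(\alpha)-20sN+|l|$. These terms contribute at most $c\,\varepsilon\Lambda^{20sN}b_\alpha$.

Hence
$$1\le c\,\Gamma\,(\Lambda^{-1}+\varepsilon\Lambda^{20sN}),$$
with $c$ independent of $\Lambda$. Taking $\Lambda=2c\Gamma$ gives $\log(1/\varepsilon)\le(20sN+1)\log\Lambda$. The right side is $O(k)$ in type III and $O(k^2)$ in type II. ∎

## 3 Illustrated examples

**Example 1.** If $2t\ge\min\{m,n\}$, then $(g,t)$ has type I. Indeed, a face $S_J$ with $|J|=2t$ is then finite or equal to $V(g)$. For $t=1$ this covers the ball, and every system satisfying (A) that has two constraints or two variables.

**Example 2.** Consider the hypercube $g=(1-x_1^2,\dots,1-x_n^2)$ and the simplex $g=(x_1,\dots,x_n,1-\sum_ix_i)$. In both, $n$ constraints vanish at a vertex. So the type is I if $2t\ge n$, and III otherwise. On the simplex with $n\ge3$ and $t=1$, Theorem 2 holds with $p=x_3+x_1x_2$.

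The next example shows that the type is not determined by the way the faces fit together.

**Example 3.** Let $n=3$, $t=1$, $\beta\ge1$ and
$$g=(4-x_1^2-x_2^2-x_3^2,\ \ 1-x_1^2-\beta x_2^2,\ \ x_3).$$
The convex set $S$ is a cylinder with a flat bottom and a spherical cap. On $\{g_1=g_2=0\}$ we have $x_3^2=3+(\beta-1)x_2^2$. So the three constraints have no common real zero, and (A) is easily checked. The face $S_{\{1,3\}}$ is empty and $S_{\{2,3\}}$ is an ellipse.

If $\beta=1$, then $S_{\{1,2\}}$ is a circle, and the type is I.

If $\beta>1$, the type is II. To see this, take a polynomial vanishing on $S_{\{1,2\}}$ and reduce it modulo $g_1$ to $a(x_1,x_2)+x_3b(x_1,x_2)$. Then $a^2=b^2(3+(\beta-1)x_2^2)$ on the complex conic $g_2=0$. The last factor has simple zeros on this conic, so $a$ and $b$ vanish on it. The polynomial therefore also vanishes on the mirror image of $S_{\{1,2\}}$ in $\{x_3<0\}$. Hence this face is not algebraic.

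## 4 Exact polynomial optimization

### 4.1 Moment-SOS relaxations

A minimizer satisfies the Fritz John conditions, so $\rho_k(f)\le f^\star$. Under (A), $f$ is constant on each connected component of $V(h_{\rm FJ})$ [13, §2.2]. The Milnor–Thom bound then shows that $f(V(h_{\rm FJ}))$ has at most $c$ elements for $f\in\mathbb R[x]_d$.

The following lemma is a version of the interpolation argument of [5, 13, 14] in which the order grows only by a constant factor.

**Lemma 6.** *Let $f\in\mathbb R[x]_d$, $\xi<f^\star$ and $k\ge1$. Suppose that $-1\in M_k+(f-v)\mathbb R[x]$ for all $v\in f(V(h_{\rm FJ}))$ with $v\le\xi$. Then $\rho_{k'}(f)\ge\xi$ for $k'\ge ck$.*

*Proof.* We may assume that $f$ is non-constant. Let $v_1,\dots,v_r$ be its values on $V(h_{\rm FJ})$, and put $\pi=\prod_i(f-v_i)$. Let $\mathcal C_l$ be the cone in the definition of $\rho_l$.

By Lemma 1, there is a power of two $\nu$ with $2\le\nu\le c$ such that $\pm\pi^\nu\in\mathcal C_l$ for some $l\le c$. Every polynomial $a$ equals $\frac14(a+1)^2-\frac14(a-1)^2$. So every multiple of $\pi^\nu$ of degree $O(k)$ lies in $\mathcal C_{O(k)}$.

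For each $i$ we find $q_i\in M_{O(k)}$ with $q_i\equiv f-\xi$ modulo $(f-v_i)^\nu$.

- If $v_i>\xi$, take the Taylor polynomial of $\sqrt{\tau-\xi}$ at $v_i$ of degree $\nu-1$, square it, and substitute $\tau=f$.
- If $v_i\le\xi$, take $q\in M_k$ such that $f-v_i$ divides $1+q$. Replace $q$ by $2q+q^2$, and do so $\log_2\nu$ times. Then $q\in M_{\nu k}$ and $(f-v_i)^\nu$ divides $1+q$. Put $q_i=\frac14(f-\xi+1)^2+\frac14(f-\xi-1)^2q$.

Choose univariate $e_i$ of degree less than $r\nu$ with $e_i\equiv\delta_{ij}$ modulo $(\tau-v_j)^\nu$. The ideals generated by the $(f-v_j)^\nu$ are pairwise comaximal. So $f-\xi-\sum_ie_i(f)^2q_i$ is a multiple of $\pi^\nu$ of degree $O(k)$. Hence $f-\xi\in\mathcal C_{O(k)}$. ∎

**Theorem 3.** *Assume (A), and let $k\ge c$. Then*
$$\begin{aligned}
&E_k(d)=0&&\text{in type I},\\
\exp(-ck^2)\le{}&E_k(d)\le\exp(-k^2/c)&&\text{in type II},\\
\exp(-ck)\le{}&E_k(d)\le\exp(-k/c)&&\text{in type III}.
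\end{aligned}$$
*The two lower bounds hold for $d\ge4t\max_j\deg g_j$. The other statements hold for every $d$.*

*Proof.* For $v<f^\star$ we have $\|f-v\|\le c\|f\|+(f^\star-v)$. Therefore
$$\min_S\frac{f-v}{\|f-v\|}\ge\frac{f^\star-v}{c\|f\|+f^\star-v}.\tag{8}$$
If $\|f\|\le1$ and $v\le f^\star-\varepsilon$, the right side is at least $\varepsilon/c$. Theorem 1 and Lemma 6 give $\rho_k(f)\ge f^\star-\varepsilon$ whenever $k\ge cK(\varepsilon)$. This proves the upper bounds. In type I, one $k$ serves for all $\varepsilon$, so $E_k(d)=0$.

For the lower bounds, take $p$ from Theorem 2 and put $f=\beta(p+\varepsilon)^2$ with $\beta>0$. Then $f^\star=\beta\varepsilon^2$. Suppose that $\rho_k(f)>0$, and take a certificate for $f-\xi$ with $\xi>0$. Substitute $\bar\lambda=(1,0,\dots,0)$. This turns $h_{\rm FJ}$ into $(\nabla f,0,\dots,0)$. Both $f$ and $\nabla f$ are divisible by $p+\varepsilon$, so
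$$-\xi\in M_k+(p+\varepsilon)\mathbb R[x].$$
By Theorem 2, for small $\varepsilon$ and every $\beta>0$ we conclude that
$$\rho_k\big(\beta(p+\varepsilon)^2\big)\le0\qquad\text{whenever }k<K(\varepsilon)/c.\tag{9}$$
Fix $\beta$ so small that $\|f\|\le1$ for all $\varepsilon\le1$. Choose $\varepsilon$ with $K(\varepsilon)=2ck$. Then $E_k(d)\ge\beta\varepsilon^2$, which gives the lower bounds. ∎

### 4.2 The order of exactness

Theorem 3 and Example 2 answer the question of the introduction.

**Corollary 1.** *Assume (A). The following are equivalent:*

1. *for every $d$ there is $k$ such that $\rho_k(f)=f^\star$ for all $f\in\mathbb R[x]_d$;*
2. *every face $S_J$ with $|J|=2t$ is algebraic.*

*For the hypercube and the simplex, these hold if and only if $t\ge n/2$.*

*Proof.* In type I, Theorem 1 applies to $(f-v)/\|f-v\|$ for every $f\in\mathbb R[x]_d$ and $v<f^\star$, with one bound on $k$. Lemma 6 then gives statement 1. In the other types, statement 1 fails by Theorem 3. ∎

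**Corollary 2.** *Assume (A), let $g$ have rational coefficients, and let $d\ge4t\max_j\deg g_j$. Let $k(H)$ be the least $k\ge1$ such that $\rho_k(f)=f^\star$ for all $f\in\mathbb Z[x]$ with $\deg f\le d$ and $\|f\|\le H$. Then $k(H)=\Theta(K(1/H))$ as $H\to\infty$.*

*Proof.* If $f$ has no value below $f^\star$ on $V(h_{\rm FJ})$, Lemma 6 gives exactness at a bounded order. Otherwise let $\gamma(f)$ be the distance from $f^\star$ to the largest such value.

The graph of $\gamma$ is defined by a first-order formula over $\mathbb Q$. By quantifier elimination, $\gamma(f)$ is a root of a non-zero polynomial $P(f,\cdot)$, where $P$ ranges over a fixed finite set of integer polynomials. Cauchy's root bound gives $\gamma(f)\ge H^{-c}$. By (8), Theorem 1 and Lemma 6, one order $k\le cK(1/H)$ satisfies $\rho_k(f)\ge\xi$ for all $\xi<f^\star$.

For the lower bound in types II and III, apply (9) to $f=(Np+1)^2$. Here $N$ is a multiple of the denominators of $p$, of size $\sqrt H/c$. ∎

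For instance, take $t=1$ on the three-dimensional simplex. The order of exactness for the quartic $(N(x_3+x_1x_2)+1)^2$ is then $\Theta(\log N)$. With $t=2$, one order is exact for all quartics.

## 5 Variations

The same rates hold for Mai's system with squared multipliers and for the Karush–Kuhn–Tucker system of [5]:
$$h_{\rm FJ}^+=\Big(\lambda_0^2\nabla f-\sum_{j=1}^m\lambda_j^2\nabla g_j,\ \lambda_1^2g_1,\dots,\lambda_m^2g_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big),$$
$$h_{\rm KKT}=\Big(\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m\Big).$$

**Theorem 4.** *Theorem 3 and Corollaries 1 and 2 remain true when $h_{\rm FJ}$ is replaced by $h_{\rm FJ}^+$ or $h_{\rm KKT}$.*

*Proof.* Apart from the bounded degree of the equations $h$, Section 4 uses three facts.

- A minimizer lifts to $V(h)$. This follows from the Fritz John conditions and $C(g)=\emptyset$.
- The objective takes boundedly many values on $V(h)$. Normalizing the multipliers shows that $f(V(h))\subset f(V(h_{\rm FJ}))$.
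- Setting $\lambda_0=1$ and the other multipliers to $0$ turns $h$ into $(\nabla f,0,\dots,0)$. This is clear for both systems. ∎
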